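# HOW MANY REPLICATIONS IS A ZERO SAMPLING RATIO? EXACTLY OPTIMAL BUDGET ALLOCATION FOR THE PROBABILITY OF GOOD SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The allocation that maximizes the large-deviations rate $R$ of the probability of good selection (PGS) can give a good system a sampling ratio of zero. We ask how many replications such a system receives when the PGS itself is maximized. For normal outputs and a budget $n$, we prove that every system receives $\Theta(n)$, $\Theta(\sqrt n)$, or $O(1)$ replications, and we determine which. In almost every instance, a zero ratio stands for one explicit number of replications, the same for all large budgets. The optimal probability of bad selection has order $n^{-\gamma}e^{-nR}$, where $\gamma$ can be any real number at least $1/2$. Following the rate-optimal ratios can inflate this probability by an arbitrarily large power of $n$. When the number of systems $k$ also grows, there is a sharp threshold for $n/k^2$ below which every good system, including the best, receives only the minimum sample size.

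## 1 INTRODUCTION

This paper concerns the ranking-and-selection (R&S) problem of dividing $n$ simulation replications among $k$ systems and then selecting the one with the smallest sample mean. A system is good if its mean is within a tolerance $\delta$ of the smallest mean, and the probability of good selection (PGS) is the probability of selecting such a system. Kim and Eckman (2024) derive the sampling ratios that maximize the exponential rate at which the PGS tends to one. They discover that good systems, even the best one, can have a ratio of zero. This never happens for the probability of correct selection (PCS) (Glynn and Juneja 2004).

A ratio of zero is not a sample size. Kim and Eckman (2024, Remark 1) interpret it as a number of replications that diverges sublinearly, but the rate cannot distinguish $n^{0.9}$ replications from $\log n$ or from ten. The PGS can. We therefore ask: *how many replications does a good system receive in the allocation that exactly maximizes the PGS?*

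We answer this for integer allocations in three steps.

1. In every instance, the only possible orders are $n$, $\sqrt n$, and $1$. The classification also gives the exact order of the optimal probability of bad selection (Theorem 3).
2. In almost every instance, the sample size of a zero-ratio system is eventually constant and minimizes an explicit function of one variable (Theorem 6 and Proposition 7). In the second test configuration of Kim and Eckman (2024), for example, it is 56.
3. With many systems and a budget of order $k^2$, the optimal allocation undergoes a phase transition (Theorem 8). Below the threshold, even the best system receives the minimum sample size. Under a common variance, the rate-optimal ratios would give a unique best system at least order $k^{3/2}$ replications.

The closest finite-budget analysis is that of Shi et al. (2024). They derive Bahadur–Rao expansions of the PCS at fixed positive sampling ratios and use them to design allocations. They also show that, in a simultaneous incorrect comparison, each system on one side of a critical point contributes a factor $n^{-1/2}$. Those factors appear here too, but we need estimates that are uniform as ratios approach zero, and we analyze the exact optimizer. Bechhofer et al. (1991) study optimal sample sizes for the worst-case PCS under an indifference zone. Tong and Wetzell (1979) and Peng et al. (2015) show that additional replications can lower the PCS, and this mechanism drives Section 4. Hong et al. (2022) study how the budget must grow with $k$ to keep the PCS from vanishing. Zero ratios also occur in selecting the most probable best (Kim et al. 2022). To our knowledge, the exactly optimal sample size behind a zero ratio has not been determined before.

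Like the rate-optimal ratios, our results describe a static benchmark with known output distributions. What adaptive procedures can achieve is a separate matter; see Li and Wan (2026).

Section 2 develops the required large-deviations estimates. Section 3 treats a fixed set of systems, Section 4 treats many systems, and Section 5 concludes.

## 2 LARGE-DEVIATIONS ANALYSIS AND A FINITE-BUDGET REFINEMENT

This section states the exact problem, puts the known optimality conditions in dual form, and estimates selection probabilities up to constant factors.

### 2.1 The Exact and Rate-Optimal Problems

All outputs are independent, and those of System $i$ are normal with mean $\mu_i$ and variance $\sigma_i^2>0$. For some $\delta>0$ and $1\le \ell<k$,
$$\mu_1\le\cdots\le\mu_\ell\le\mu_1+\delta<\mu_{\ell+1}\le\cdots\le\mu_k .$$
The good systems form $\mathcal G=\{1,\dots,\ell\}$, and the remaining, bad, systems form $\mathcal B$. Fix a minimum sample size $n_0\in\{1,2,\dots\}$. An *allocation* of the budget $n$ is an integer vector $N$ with all $N_i\ge n_0$ and $|N|:=\sum_iN_i=n$.

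Let $\bar X_i$ be the sample mean of System $i$ and $f_i$ its density. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. System $j$ is selected with probability
$$P_j(N)=\int f_j(x)\prod_{i\ne j}\bar\Phi\!\left(\sqrt{N_i}\,\frac{x-\mu_i}{\sigma_i}\right)dx. \tag{1}$$
Put $Q(N)=\sum_{j\in\mathcal B}P_j(N)=1-\mathrm{PGS}$. An allocation is *optimal* if it attains the minimum $Q_n^*$ of $Q$ over allocations of $n$.

Unless stated otherwise, the index $j$ ranges over $\mathcal B$. For real $N\ge0$, define
$$I_i(x)=\frac{[(x-\mu_i)^+]^2}{2\sigma_i^2},\qquad J_j(x)=\frac{(x-\mu_j)^2}{2\sigma_j^2},$$
$$g_j(N,x)=N_jJ_j(x)+\sum_{i\ne j}N_iI_i(x),\qquad G_j(N)=\min_x g_j(N,x).$$
The function $G_j$ is continuous, concave, and homogeneous of degree one. If $N_j>0$, the minimizer $x_j(N)$ is unique and lies in $(\mu_1,\mu_j]$.

Under sampling ratios $\alpha$, the probability $Q$ decays at rate $\min_jG_j(\alpha)$ (Kim et al. 2022; Kim and Eckman 2024). Let $R>0$ be the maximum of this rate over the probability simplex, and let $\mathcal A$ be the set of maximizers. We do not assume that $\mathcal A$ is a singleton.

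In Sections 2 and 3, $C$ denotes a constant that depends on the instance and $n_0$ and may change from line to line. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$.

### 2.2 Thresholds and Reduced Costs

**Lemma 1** There are unique thresholds $x_j\in(\mu_1,\mu_{\ell+1})$ and weights $\lambda_j>0$ with $\sum_j\lambda_j=1$ such that, for every $\alpha\in\mathcal A$:

(i) $\alpha_j>0$, $G_j(\alpha)=R$, $x_j(\alpha)=x_j$, and $\lambda_jJ_j(x_j)=R$ for all $j\in\mathcal B$;

(ii) the *reduced costs* $c_i:=R-\sum_j\lambda_jI_i(x_j)$ satisfy $c_i\ge0$ and $c_i\alpha_i=0$ for all $i\in\mathcal G$.

Moreover, put $D_j(N)=g_j(N,x_j)-G_j(N)\ge0$ and $E(N)=\sum_{i\in\mathcal G}c_iN_i+\sum_j\lambda_jD_j(N)$. For all $N\ge0$,
$$\sum_j\lambda_jg_j(N,x_j)=R|N|-\sum_{i\in\mathcal G}c_iN_i,\qquad \sum_j\lambda_jG_j(N)=R|N|-E(N). \tag{2}$$

*Proof.* Fix $\alpha\in\mathcal A$. If $\alpha_j=0$, then $g_j(\alpha,\mu_1)=0$, so all $\alpha_j$ are positive. Set $x_j=x_j(\alpha)$ and $F(x)=\sum_{i\in\mathcal G}\alpha_iI_i(x)$.

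We have $F(\mu_{\ell+1})=g_{\ell+1}(\alpha,\mu_{\ell+1})\ge R>0$. Thus $g_{\ell+1}(\alpha,\cdot)$ has positive slope at $\mu_{\ell+1}$, and $F(\mu_{\ell+1})>G_{\ell+1}(\alpha)\ge R$. Whenever $G_j(\alpha)=R$, we have $F(x_j)\le R$ and hence $x_j<\mu_{\ell+1}$.

Because its inner minimizer is unique, $G_j$ is differentiable at $\alpha$, with the same gradient as $g_j(\cdot,x_j)$. The Karush–Kuhn–Tucker conditions give a number $R'$ and a probability vector $\lambda$, supported on $\{j:G_j(\alpha)=R\}$, such that
$$\sum_j\lambda_j\,\partial G_j(\alpha)/\partial\alpha_i\le R'\quad\text{for all } i,\text{ with equality if }\alpha_i>0 .$$
Multiplying by $\alpha_i$ and summing gives $R'=R$. For a bad system $i$, the condition reads $\lambda_iJ_i(x_i)=R$, because every threshold with positive weight is below $\mu_i$. Hence all $\lambda_j>0$. This proves (i) and (ii) for this $\alpha$, and (2) follows by collecting the coefficient of each $N_i$.

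For any other $\alpha'\in\mathcal A$, (2) forces $E(\alpha')=0$ and $G_j(\alpha')=R$, which gives (i) and (ii) for $\alpha'$. Part (i) implies uniqueness. ∎

Let $s_j(N)=\partial_xg_j(N,x_j)$, a linear function of $N$. By Lemma 1,
$$\mathcal A=\{\alpha\ge0:\ |\alpha|=1,\ g_j(\alpha,x_j)=R\text{ and }s_j(\alpha)=0\text{ for all }j\}. \tag{3}$$

**Remark 1** Parts (i) and (ii) are a dual form of Theorem 3 of Kim and Eckman (2024), whose balance sum equals $1-c_i/R$. Their statement has $c_i>0$ whenever $\alpha_i=0$. Proposition 5 shows that $c_i=\alpha_i=0$ is also possible, and this case produces the order $\sqrt n$.

### 2.3 A Uniform Estimate

We use three standard facts about the normal tail (Gordon 1941):

- $\bar\Phi(u)\asymp e^{-(u^+)^2/2}/(1+u^+)$ on $\mathbb R$;
- $\bar\Phi(u)\sim\phi(u)/u$ as $u\to\infty$;
- $u\phi(u)/\bar\Phi(u)<1+u^2$ for $u>0$.

**Lemma 2** Every allocation of $n$ satisfies
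$$P_j(N)\ge C^{-1}n^{-k/2}e^{-G_j(N)}. \tag{4}$$
For fixed $\epsilon>0$, uniformly over allocations with $N_j\ge\epsilon n$,
$$D_j(N)\asymp s_j(N)^2/n\asymp n\,(x_j(N)-x_j)^2, \tag{5}$$
$$P_j(N)\asymp e^{-G_j(N)}\prod_{i\ne j}\left(1+\sqrt{N_i}\,(x_j(N)-\mu_i)^+\right)^{-1}. \tag{6}$$

*Proof.* For (4), apply the first tail estimate to $P_j(N)\ge \mathrm P(\bar X_j<x)\prod_{i\ne j}\mathrm P(\bar X_i>x)$ at $x=x_j(N)$.

If $N_j\ge\epsilon n$, the piecewise linear function $\partial_xg_j(N,\cdot)$ has slopes between $n/C$ and $Cn$. This gives (5).

The integrand in (1) has order $\sqrt n\,e^{-g_j(N,x)}\prod_{i\ne j}(1+\sqrt{N_i}(x-\mu_i)^+)^{-1}$. Substitute $x=x_j(N)+t/\sqrt n$. Then $g_j(N,x)-G_j(N)\asymp t^2$, and each factor in the product is within a multiple $1+|t|$ of its value at $t=0$. Integrating over $t$ gives (6). ∎

## 3 HOW MANY REPLICATIONS DOES A GOOD SYSTEM RECEIVE?

We first find the order of every sample size and then the exact value of the bounded ones.

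### 3.1 Three Growth Rates

Partition the good systems into three classes:

- the *active* systems $\mathcal L$, for which $\alpha_i>0$ for some $\alpha\in\mathcal A$;
- the *critical* systems $\mathcal C$, for which $c_i=0$ but $\alpha_i=0$ for all $\alpha\in\mathcal A$;
- the *frozen* systems $\mathcal F$, for which $c_i>0$.

Let $\beta_i=\sum_{j:\,x_j>\mu_i}\lambda_j$. This is positive on $\mathcal L\cup\mathcal C$, since $c_i=0$ there. Define
$$p_j=\tfrac12\#\{i\in\mathcal L:\mu_i<x_j\}+\tfrac14\#\{i\in\mathcal C:\mu_i<x_j\},$$
$$\gamma=\sum_j\lambda_jp_j=\frac12\sum_{i\in\mathcal L}\beta_i+\frac14\sum_{i\in\mathcal C}\beta_i .$$
Because $s_j(\alpha)=0$, some active system has its mean below $x_j$. Hence $\gamma\ge1/2$.

**Theorem 3** In every instance, $Q_n^*\asymp n^{-\gamma}e^{-nR}$. Every sequence of allocations with $Q(N)=O(Q_n^*)$, and in particular every optimal sequence, satisfies
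$$N_i\asymp n\ \ (i\in\mathcal L\cup\mathcal B),\qquad N_i\asymp\sqrt n\ \ (i\in\mathcal C),\qquad N_i=O(1)\ \ (i\in\mathcal F).$$

Intuitively, sampling a good system adds $(\beta_i/2)\log N_i$ to $-\log Q$, a gain that the rate ignores. A frozen system pays $c_iN_i$ for this gain, whereas a critical system pays only order $N_i^2/n$. The same three scales occur along the central path of interior-point methods when strict complementarity fails (Illés et al. 2000).

*Proof. Upper bound.* By convexity of $\mathcal A$, choose $\alpha\in\mathcal A$ that is positive on all of $\mathcal L$. For large $t$, set $N_i=t\alpha_i$ on $\mathcal L$, $N_i=\sqrt t$ on $\mathcal C$, and $N_i=n_0$ on $\mathcal F$. Determine each $N_j$ from
$$g_j(N,x_j)=tR-p_j\log t .$$
This equation involves no other bad system, since $x_j<\mu_{\ell+1}$. Round all coordinates up.

Then $N=t\alpha+O(\sqrt t)$, so $s_j(N)=O(\sqrt t)$. By (5), $D_j(N)=O(1)$ and $x_j(N)\to x_j$. The product in (6) is $O(t^{-p_j})$, and therefore $Q(N)=O(e^{-tR})$.

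By (2), $R|N|=tR-\gamma\log t+O(1)$. Take $t=n+(\gamma/R)\log n-t_0$ with $t_0$ a large constant, so that $n-|N|$ is nonnegative and bounded. Giving this remainder to a bad system preserves the preceding estimates. Thus $Q_n^*\le Cn^{-\gamma}e^{-nR}$.

*Lower bound.* Consider any allocation with $Q(N)\le n^{k/2}e^{-nR}$, and write $E=E(N)$. All estimates below are uniform over such allocations for large $n$.

By (4), $G_j(N)\ge nR-O(\log n)$ for every $j$. By continuity and compactness, the distance from $N/n$ to $\mathcal A$ tends to zero. Hence $N_j\asymp n$, and (5) and (6) apply. Since all $\lambda_j>0$, (2) gives
$$E=O(\log n),\qquad g_j(N,x_j)=nR+O(\log n).$$
By (5), $|s_j(N)|\le C\sqrt{nE}$ and $|x_j(N)-x_j|\le C\sqrt{E/n}$.

Hoffman's (1952) bound states that the distance from a vector $\alpha'\ge0$ to a nonempty polyhedron $\{\alpha\ge0:M\alpha=v\}$ is at most a constant times $\|M\alpha'-v\|$. Applied to (3) at $\alpha'=N/n$, it yields
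$$N_i\le C\sqrt n\,(1+\sqrt E)\qquad(i\in\mathcal C). \tag{7}$$

The quantity $1+\sqrt{N_i}(x_j(N)-\mu_i)^+$ is at most $C\sqrt{N_i}$ if $\mu_i<x_j$, and at most $C(1+\sqrt E)$ otherwise. By (2) and (6),
$$Q(N)\ge\prod_jP_j(N)^{\lambda_j}\ge C^{-1}e^{-nR+E}(1+\sqrt E)^{-k}\prod_{i\in\mathcal G}N_i^{-\beta_i/2}.$$
On $\mathcal F$ we have $N_i\le E/c_i$. Absorbing powers of $1+\sqrt E$ into $e^{E/2}$ gives
$$n^{\gamma}e^{nR}Q(N)\ge C^{-1}e^{E/2}\prod_{i\in\mathcal L}\left(\frac n{N_i}\right)^{\beta_i/2}\prod_{i\in\mathcal C}\left(\frac{\sqrt n\,(1+\sqrt E)}{N_i}\right)^{\beta_i/2}. \tag{8}$$
By (7), every factor on the right is bounded below by a positive constant. Applying (8) to an optimal allocation proves the lower bound.

*Sample sizes.* If $Q(N)=O(Q_n^*)$, the left side of (8) is bounded, so every factor on the right is also bounded above. The factor $e^{E/2}$ gives $E=O(1)$ and hence $N_i=O(1)$ on $\mathcal F$. The other factors, together with (7), give the orders on $\mathcal L$ and $\mathcal C$. ∎

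**Corollary 4** For large $n$, every allocation satisfies
$$Q(N)\ge C^{-1}Q_n^*\exp\Big(\tfrac12\sum_{i\in\mathcal F}c_iN_i\Big).$$

*Proof.* If $Q(N)\le n^{k/2}e^{-nR}$, use (8). Otherwise, take the geometric mean of $Q(N)>n^{k/2}e^{-nR}$ and $Q(N)\ge C^{-1}n^{-k/2}e^{-nR+E(N)}$. The latter follows from (2) and (4). ∎

Thus any schedule that samples a frozen system without bound, however slowly, has $Q(N)/Q_n^*\to\infty$. Under a common variance and a unique best system, this applies to every good system $i\neq1$, because $I_i(x_j)<I_1(x_j)$ gives $c_i>c_1\ge0$.

When $\ell=1$, so that the PGS is the PCS, (6) shows that following the rate-optimal ratios is optimal up to a constant factor. This fails for the PGS in general.

**Proposition 5** Critical systems occur in instances with $k=4$. Furthermore, for every real $\gamma_0>1/2$ there is an instance with $\gamma=\gamma_0$ in which every sequence $N=n\alpha+O(1)$ with $\alpha\in\mathcal A$ has $Q(N)/Q_n^*\asymp n^{\gamma_0-1/2}$.

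*Proof.* For $\lambda\in(0,1)$ and $\tau\in\{0,1\}$, take $\delta=3$ and
$$\mu=(0,\,2,\,4,\,12+2\tau),\qquad \sigma^2=\big(1+8\lambda,\ \lambda,\ \lambda,\ (1-\lambda)(11+2\tau)^2\big).$$
Then $\lambda g_3(N,3)+(1-\lambda)g_4(N,1)=|N|/2$ for all $N$, so $R\le1/2$. With $x_3=3$, $x_4=1$, and $R=1/2$, the equations in (3) have the unique solution
$$\alpha=\frac{\big(1+8\lambda,\ \tau\lambda,\ (3+\tau)\lambda,\ (1-\lambda)(11+2\tau)\big)}{12+2\tau}.$$
Hence $R=1/2$, $\mathcal A=\{\alpha\}$, $\lambda_3=\lambda$, and $c_1=c_2=0$. For $\tau=0$, System 2 is critical.

For $\tau=1$, replace System 2 by $r$ identical copies. The rates depend only on the copies' total ratio, so all copies are active and $\gamma=(1+r\lambda)/2$. This can equal any $\gamma_0>1/2$.

If $N=n\alpha+O(1)$ with $\alpha\in\mathcal A$, then $G_j(N)=nR+O(1)$. System 1 has a positive ratio and is the only system whose mean is at most the lower threshold. By (6), $Q(N)\asymp n^{-1/2}e^{-nR}$. ∎

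Equal rates need not give comparable probabilities, because the $p_j$ can differ. The proof of Theorem 3 corrects this imbalance by moving order $\log n$ replications.

### 3.2 The Exact Count

Call an instance *regular* if the following hold.

**(R1)** $\mathcal A=\{\alpha\}$, $\mathcal C=\emptyset$, and $\mu_i\ne x_j$ for all $i\in\mathcal L$ and $j\in\mathcal B$.

**(R2)** Either the bad systems are identical, or for some $a\in\mathcal L$ the numbers $q_j=I_a(x_j)/J_j(x_j)$ are linearly independent over the rationals.

Condition (R2) is needed only because sample sizes are integers. For $i\in\mathcal F$, define
$$\psi_i(m)=Rm+\sum_j\lambda_j\log\bar\Phi\!\left(\sqrt m\,\frac{x_j-\mu_i}{\sigma_i}\right). \tag{9}$$
The first term is the cost of withholding $m$ replications from the other systems. The second measures how often System $i$ fails to beat a bad system whose sample mean is at its threshold. Since $\psi_i(m)/m\to c_i>0$, the minimum $\psi_i^*$ over integers $m\ge n_0$ is attained.

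With $w_i=\alpha_i/\sigma_i^2$ and $\mathcal L_j=\{i\in\mathcal L:\mu_i<x_j\}$, put
$$K_j=\left(\frac{w_j}{w_j+\sum_{i\in\mathcal L_j}w_i}\right)^{1/2}\prod_{i\in\mathcal L_j}\frac1{\sqrt{2\pi w_i}\,(x_j-\mu_i)},\qquad K=\prod_j\left(\frac{K_j}{\lambda_j}\right)^{\lambda_j}.$$

**Theorem 6** In a regular instance, for all sufficiently large $n$, every optimal allocation gives each zero-ratio system $i$ a sample size that minimizes $\psi_i$ over the integers $m\ge n_0$. Furthermore,
$$Q_n^*\sim K\exp\Big(\sum_{i\in\mathcal F}\psi_i^*\Big)\,n^{-\gamma}e^{-nR},$$
and $P_j(N)/Q(N)\to\lambda_j$ along optimal allocations.

*Proof. Expansion.* Consider any sequence with $N/n\to\alpha$ and bounded frozen coordinates. Optimal sequences qualify, by Theorem 3 and its proof. Let $N^0$ be $N$ with its frozen coordinates set to zero. Substitute $x=x_j(N^0)+t/\sqrt n$ in (1) and extract $e^{-g_j(N^0,x)}$ from the integrand. By (R1), for fixed $t$,
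$$g_j(N^0,x)-G_j(N^0)\to\frac{t^2}2\Big(w_j+\sum_{i\in\mathcal L_j}w_i\Big).$$
What remains of the tail factor of $i\in\mathcal L_j$ is asymptotic to $[\sqrt{2\pi nw_i}\,(x_j-\mu_i)]^{-1}$. The other non-frozen tail factors tend to one. As in Lemma 2, the integrand multiplied by $n^{p_j}e^{G_j(N^0)}$ is at most $C(1+|t|)^ke^{-t^2/C}$. Dominated convergence gives
$$P_j(N)\sim K_jn^{-p_j}e^{-G_j(N^0)}\prod_{i\in\mathcal F}\bar\Phi\!\left(\sqrt{N_i}\,\frac{x_j-\mu_i}{\sigma_i}\right). \tag{10}$$

Let $H(N)=\sum_j\lambda_j\log\big(\lambda_jQ(N)/P_j(N)\big)$. This is a relative entropy, so it is nonnegative, and $Q=e^{H}\prod_j(P_j/\lambda_j)^{\lambda_j}$. Combining (10) with (2) at $N^0$ gives
$$Q(N)\sim Kn^{-\gamma}e^{-nR}\exp\Big(H(N)+E(N^0)+\sum_{i\in\mathcal F}\psi_i(N_i)\Big). \tag{11}$$

*Construction.* We show that the three terms in the exponent can be minimized together. Give each frozen system an integer minimizer of $\psi_i$, and give each active system $\lceil n\alpha_i\rceil$ replications. Define
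$$e_j=\log\Big[\lambda_j^{-1}K_jn^{-p_j}\prod_{i\in\mathcal F}\bar\Phi\big(\sqrt{N_i}(x_j-\mu_i)/\sigma_i\big)\Big]=O(\log n),$$
and determine real numbers $N_j$ from $g_j(N^0,x_j)=tR+e_j$. By (2),
$$|N|=t+\sum_{i\in\mathcal F}N_i+R^{-1}\sum_j\lambda_je_j .$$
Choose $t=n+O(\log n)$ so that $|N|=n$. Then $N=n\alpha+O(\log n)$.

It remains to make the $N_j$ integers. For $a\in\mathcal L$, the equation $c_a=0$ says that $\sum_jq_j=1$. Adding an integer $d$ to $N_a$ and subtracting $dq_j$ from each $N_j$ therefore preserves the budget and every $g_j(N^0,x_j)$.

If the bad systems are identical, symmetry makes the $N_j$ equal and $q_j=1/(k-\ell)$. Their sum is an integer, so some $0\le d<k-\ell$ makes them all integers.

Otherwise, $1,q_{\ell+1},\dots,q_{k-1}$ are rationally independent. By Kronecker's theorem (Hardy and Wright 1979, Chapter XXIII), the positive multiples of $(q_{\ell+1},\dots,q_{k-1})$ are then dense modulo one. For any small $\eta>0$, finitely many of them are already $\eta$-dense. So some $d$, bounded independently of $n$, puts $N_{\ell+1},\dots,N_{k-1}$ within $\eta$ of integers. Since $|N|=n$, it also puts $N_k$ within $k\eta$ of an integer. Rounding preserves the budget and changes each $g_j(N^0,x_j)$ by $O(\eta)$.

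In both cases $N=n\alpha+O(\log n)$, so (5) gives $E(N^0)\to0$. By (10), $P_j(N)=\lambda_je^{-tR+O(\eta)+o(1)}$, so $H(N)=O(\eta)+o(1)$. Letting $\eta\downarrow0$ in (11) proves the upper bound on $Q_n^*$.

*Optimal allocations.* Applying (11) to an optimal sequence gives the matching lower bound. It also forces $H(N)\to0$ and $\psi_i(N_i)\to\psi_i^*$. The first limit gives $P_j/Q\to\lambda_j$. The frozen $N_i$ are bounded integers, so the second gives $\psi_i(N_i)=\psi_i^*$ for large $n$. ∎

**Proposition 7** Fix the means, $\delta$, and $n_0$. For Lebesgue-almost every vector of variances, the instance is regular and each $\psi_i$ has a unique integer minimizer.

*Proof.* Take any instance and any $\alpha\in\mathcal A$. Let $S=\{i\in\mathcal G:\alpha_i>0\}$, which is nonempty, and let $a\in S$ have the smallest mean. Put $u_i=\alpha_i/(2R\sigma_i^2)$ for $i\in S$ and $\theta_j=\lambda_j/(2R)$. The equation $g_j(\alpha,x_j)+(\mu_j-x_j)s_j(\alpha)/2=R$ becomes
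$$\sum_{i\in S}u_i(\mu_j-\mu_i)(x_j-\mu_i)^+=1. \tag{12}$$
The left side vanishes for $x_j\le\mu_a$ and has slope at least $u_a(\mu_j-\mu_a)$ beyond that point. Thus (12) defines $x_j>\mu_a$ as a locally Lipschitz function of $u\in(0,\infty)^S$. By Lemma 1,
$$\sigma_j^2=\theta_j(\mu_j-x_j)^2,\qquad c_i=0\iff\sigma_i^2=\sum_j\theta_j[(x_j-\mu_i)^+]^2 .$$
Hence the variance vector is the image of $\big(u,\theta,(\sigma_i^2)_{i\in\mathcal G\setminus S}\big)\in(0,\infty)^k$ under a locally Lipschitz map into $\mathbb R^k$ that depends only on $S$. Such a map sends null sets to null sets. Also, $\theta$ determines $R$ and $\lambda$.

Each of the following conditions defines a null set of parameters.

- $c_i=0$ for some $i\in\mathcal G\setminus S$. This determines $\sigma_i^2$ from $(u,\theta)$.
- $x_j=\mu_i$ for some $j$ and some $i\in S$. By (12), this confines $u$ to a hyperplane.
- The numbers $q_j=\theta_j(x_j-\mu_a)^2/\sigma_a^2$ are rationally dependent. Given $u$, this confines $\theta$ to countably many hyperplanes.
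- $\psi_i(m)=\psi_i(m')$ for some $i\in\mathcal G\setminus S$ and integers $m\ne m'$. Given $(u,\theta)$, the difference is analytic in $1/\sigma_i$ and equals $R(m-m')\ne0$ at zero, so it has countably many zeros.

Exclude the images of these sets for all $S$. In any remaining instance, every $\alpha\in\mathcal A$ has support exactly $\mathcal B\cup\{i\in\mathcal G:c_i=0\}$, so $\mathcal C=\emptyset$. If $\mathcal A$ contained two points, then by (3) we could extend the segment between them to a point of $\mathcal A$ with smaller support. Hence $\mathcal A$ is a singleton. The other claims hold by construction. ∎

**Remark 2** The third tail estimate gives $\psi_i'(m)\ge c_i-\beta_i/(2m)$. The eventual sample size is therefore at most $\max\{n_0,\lceil\beta_i/(2c_i)\rceil\}$. It equals $n_0$ if $\mu_i\ge\max_jx_j$.

### 3.3 Two Examples

Table 1 applies Theorem 6 to the configurations of Kim and Eckman (2024). Both have $\delta=1$, $\mu_1=1$, $\mu_2=1.5$, and eight identical bad systems with mean $2.5$ and standard deviation $\sigma_3$. By Lemma 1, $\sqrt{2R}=\max_{i\le2}(2.5-\mu_i)/(\sigma_i+\sqrt8\,\sigma_3)$. In both configurations only System 1 attains this maximum. So the instance is regular, System 2 is frozen, and the common threshold is $x=1+\sigma_1\sqrt{2R}$.

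Table 1: Optimal sample size of System 2 for all large budgets.

| | $(\sigma_1,\sigma_2,\sigma_3)$ | $\sqrt{2R}$ | $x$ | $N_2$ |
|---|---|---|---|---|
| Configuration 1 | $(3,2,6)$ | 0.07511 | 1.2253 | $n_0$ |
| Configuration 2 | $(8,4,3)$ | 0.09099 | 1.7279 | $\max\{n_0,56\}$ |

The first row follows from Remark 2. In the second, put $z=(x-\mu_2)/\sigma_2$ and $u=z\sqrt m$. Then $\psi_2'(m)=R-z^2\phi(u)/(2u\bar\Phi(u))$ is increasing. Numerically, it vanishes at $m\approx56.05$, and the integer minimizer is 56.

## 4 A PHASE TRANSITION WITH MANY SYSTEMS

A lightly sampled good system can beat a bad system by chance. For fixed $k$, this changes only the constant in Theorem 6. With many good systems, it changes the exponent.

Consider instances indexed by $k\to\infty$, with $\delta$ and $n_0$ fixed and $\mu_1=0$. We assume the following.

- All pairs $(\mu_i,\sigma_i)$ lie in a fixed compact subset of $[0,\infty)\times(0,\infty)$.
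- The measures that put mass $1/k$ on each good pair and on each bad pair converge weakly to nonzero measures $\rho_{\mathcal G}$ and $\rho_{\mathcal B}$, respectively.
- $\mu_{\ell+1}\to\mu_*$, the smallest mean in the support of $\rho_{\mathcal B}$.

For $y>0$ and $\mu\ge\delta$, define
$$\Lambda(x)=-\int\log\bar\Phi\!\left(\sqrt{n_0}\,\frac{x-\mu'}{\sigma'}\right)d\rho_{\mathcal G}(\mu',\sigma'),\qquad v_y(x;\mu,\sigma)=\frac{2\sigma^2(y-\Lambda(x))}{(\mu-x)^2}\quad(x<\mu),$$
$$b_y(\mu,\sigma)=\max_{x\le0}v_y(x;\mu,\sigma),\qquad V(y)=\int b_y\,d\rho_{\mathcal B}.$$

The function $\Lambda$ is smooth, positive, and convex, with $\Lambda'>0$ and $\Lambda(-\infty)=0$. Hence $b_y>0$, and the maximum is attained in a bounded interval, locally uniformly in $(y,\mu,\sigma)$. It follows that $b_y$ is jointly continuous and strictly increasing in $y$. Since $2\sigma^2(y-\Lambda(0))/\mu^2\le b_y<2\sigma^2y/\mu^2$, the function $V$ is an increasing bijection of $(0,\infty)$. Set
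$$y^*=\Lambda(0)+\tfrac12\mu_*\Lambda'(0),\qquad \nu^*=V(y^*).$$

**Theorem 8** Suppose $n/k^2\to\nu\in(0,\infty)$, and let $y=V^{-1}(\nu)$.

(i) $-k^{-1}\log Q_n^*\to y$.

(ii) If $\nu<\nu^*$, then for all large $k$, every optimal allocation gives every good system exactly $n_0$ replications.

(iii) If $\nu>\nu^*$, any sequence of allocations that gives every good system $n_0$ replications has $\limsup\,(-k^{-1}\log Q(N))<y$.

*Proof.* Let $S_N(x)=\mathrm P(\min_{i\in\mathcal G}\bar X_i>x)$ and $Y=\min_j\bar X_j$, so that $Q(N)=\mathrm E\,S_N(Y)$. Write $S_0$ for $S_N$ when all good systems have $n_0$ replications. Then $-k^{-1}\log S_0\to\Lambda$ locally uniformly. Since all means are nonnegative,
$$S_N(x)\ge S_0(x)\qquad\text{for all }x\le0\text{ and all }N. \tag{13}$$

*(i)* Suppose $Q(N)\le e^{-k(y'-o(1))}$ along a subsequence, where $y'>0$. By (13), $Q(N)\ge S_0(x)\,\mathrm P(\bar X_j\le x)$ for $x\le0$. Hence
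$$y'-o(1)\le\Lambda(x)+(N_j/k)J_j(x), \tag{14}$$
uniformly in $j$ and in bounded $x\le0$. Choosing the $x$ that defines $b_{y'}$ gives
$$N_j/k\ge b_{y'}(\mu_j,\sigma_j)-o(1)\quad\text{uniformly in }j. \tag{15}$$
Summing over $j$ shows that $\nu\ge V(y')$, so $y'\le y$.

Conversely, fix $0<y'<y$. Give each bad system $\lceil kb_{y'}(\mu_j,\sigma_j)\rceil$ replications and Systems $2,\dots,\ell$ the minimum. Give System 1 the remainder, which has order $k^2$. For any $M>0$,
$$Q(N)\le \mathrm P(\bar X_1>k^{-1/4})+\sum_j\Big[\mathrm P(\bar X_j<-M)+C\int_{-M}^{k^{-1/4}}S_0(x)f_j(x)\,dx\Big].$$
Here $C$ is independent of $k$ and accounts for removing System 1's factor from $S_0$.

The first term is $e^{-\Omega(k^{3/2})}$. Each $\mathrm P(\bar X_j<-M)$ is at most $e^{-ky'}$ for a large fixed $M$. By definition, $\Lambda(x)+b_{y'}(\mu_j,\sigma_j)J_j(x)\ge y'$ for $x\le0$, so by uniform continuity each integral is at most $e^{-k(y'-o(1))}$. Letting $y'\uparrow y$ proves (i).

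For the remaining parts, note that $\partial_xv_y$ has the sign of $y-h_\mu(x)$, where
$$h_\mu(x)=\Lambda(x)+\tfrac12(\mu-x)\Lambda'(x),\qquad h_\mu'(x)=\tfrac12\big(\Lambda'(x)+(\mu-x)\Lambda''(x)\big)>0\quad(x\le\mu).$$
In particular, $y^*=h_{\mu_*}(0)$.

*(ii)* Here $y<y^*$. For large $k$, all bad pairs lie in a compact set on which $h_\mu(0)>y$. On this set, $v_y$ is strictly decreasing on $[x_0,\mu)$ for some $x_0<0$, and $\Lambda(\mu)=h_\mu(\mu)>y$. By compactness, there is $\eta>0$ such that
$$\Lambda(x)+b_y(\mu_j,\sigma_j)J_j(x)\ge y+2\eta\qquad\text{for all }j\text{ and }0\le x\le\mu_j. \tag{16}$$

Let $N$ be optimal. By (i), it satisfies (15) with $y'=y$. Define
$$T(N)=\mathrm E[S_0(Y);\,Y\le0]=\sum_jT_j(N),\qquad T_j(N)=\int_{-\infty}^0S_0(x)f_j(x)\prod_{i\in\mathcal B\setminus\{j\}}\mathrm P(\bar X_i>x)\,dx .$$
By (13), $T(N)\le Q(N)$. Suppose the good systems hold a total of $d\ge1$ replications above the minimum. Form $N'$ by moving all $d$ to a bad system $j$ with the largest $T_j(N)$.

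On $x\le0$, this multiplies $f_j(x)$ by at most
$$(1+d/N_j)^{1/2}e^{-d\delta^2/(2\sigma_j^2)}\le\exp\Big(-\frac d2\Big(\frac{\delta^2}{\sigma_j^2}-\frac1{N_j}\Big)\Big)\le1-\kappa$$
for large $k$, where $\kappa>0$ is independent of $k$ and $d$. It multiplies every other term of $T$ by at most $1/\mathrm P_N(\bar X_j>0)=1+e^{-\Omega(k)}$. Since $T_j(N)\ge T(N)/k$, we obtain $T(N')\le(1-\kappa/(2k))\,T(N)$.

The allocation $N'$ also satisfies (15). Using (16), with densities now taken under $N'$,
$$Q(N')-T(N')\le\sum_{i\in\mathcal B}\Big[\int_0^{\mu_i}S_0(x)f_i(x)\,dx+S_0(\mu_i)\Big]\le e^{-k(y+\eta)} .$$
Because $Q(N)=e^{-k(y+o(1))}$, it follows that
$$Q(N')\le\Big(1-\frac\kappa{2k}\Big)Q(N)+e^{-k(y+\eta)}<Q(N)$$
for large $k$. This contradicts optimality.

*(iii)* Here $y>y^*$, so we can choose $x^\circ\in(0,\delta)$ with $h_{\mu_*}(x^\circ)<y$. Then $v_y(x^\circ;\mu,\sigma)>b_y(\mu,\sigma)$ for $\mu$ near $\mu_*$, a set of positive $\rho_{\mathcal B}$-measure.

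Suppose allocations with all good systems at $n_0$ had $Q(N)\le e^{-k(y-o(1))}$ along a subsequence. Since $S_N=S_0$, (14) with $y'=y$ would also hold at $x^\circ$. Summing as in (i) would give
$$\nu\ge\int\max\{b_y,\ v_y(x^\circ;\cdot)\}\,d\rho_{\mathcal B}>V(y)=\nu,$$
a contradiction. ∎

**Remark 3** With a common variance and a unique best system, only System 1 is active. Lemma 1 then gives $\alpha_1^2=\sum_j\alpha_j^2\ge(1-\alpha_1)^2/k$. The rate-optimal ratios thus assign System 1 at least $n/(1+\sqrt k)\sim\nu k^{3/2}$ replications, more than any other system. For $\nu<\nu^*$, the optimal number is $n_0$.

**Remark 4** The rate also understates the attainable exponent. Evaluating $g_j$ at $x=0$ gives $\limsup nR/k\le y_0$, where $y_0=\nu/\int(2\sigma^2/\mu^2)\,d\rho_{\mathcal B}<y$. For any $M>0$, we have $b_y\le2\sigma^2y/M^2$ once $y<\Lambda(-M)$. Hence $y/y_0\to\infty$ as $\nu\downarrow0$.

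## 5 CONCLUSION

This paper determines the sample sizes behind the zero sampling ratios for the PGS. In almost every instance, a zero ratio means a fixed number of replications, obtained by minimizing (9). A system whose ratio is zero in every rate-optimal allocation has only one alternative to a bounded sample size, namely order $\sqrt n$. With many systems, all good systems stay at the minimum sample size when $n/k^2$ tends to a positive limit below an explicit threshold.

Kim and Eckman (2024) trace the inconsistency of their plug-in algorithm to systems that it stops sampling. Our results show that the exact objective also calls for stopping, so this feature of the target does not come from the large-deviations approximation. Corollary 4 bounds from below what a static allocation pays to estimate every mean consistently.

We have not determined the sample sizes of the good systems above the threshold in Theorem 8. Extensions to non-normal outputs and to selection rules that use standard errors also remain open.

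## REFERENCES

Bechhofer, R. E., A. J. Hayter, and A. C. Tamhane. 1991. "Designing Experiments for Selecting the Largest Normal Mean When the Variances Are Known and Unequal: Optimal Sample Size Allocation". *Journal of Statistical Planning and Inference* 28:271–289.

Glynn, P. and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *2004 Winter Simulation Conference (WSC)*, 577–585.

Gordon, R. D. 1941. "Values of Mills' Ratio of Area to Bounding Ordinate and of the Normal Probability Integral for Large Values of the Argument". *The Annals of Mathematical Statistics* 12(3):364–366.

Hardy, G. H. and E. M. Wright. 1979. *An Introduction to the Theory of Numbers*. 5th ed. Oxford: Clarendon Press.

Hoffman, A. J. 1952. "On Approximate Solutions of Systems of Linear Inequalities". *Journal of Research of the National Bureau of Standards* 49(4):263–265.

Hong, L. J., G. Jiang, and Y. Zhong. 2022. "Solving Large-Scale Fixed-Budget Ranking and Selection Problems". *INFORMS Journal on Computing* 34(6):2930–2949.

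Illés, T., J. Peng, C. Roos, and T. Terlaky. 2000. "A Strongly Polynomial Rounding Procedure Yielding a Maximally Complementary Solution for $P_*(\kappa)$ Linear Complementarity Problems". *SIAM Journal on Optimization* 11(2):320–340.

Kim, T. and D. J. Eckman. 2024. "Rate-Optimal Budget Allocation for the Probability of Good Selection". In *2024 Winter Simulation Conference (WSC)*.

Kim, T., K.-K. Kim, and E. Song. 2022. "Selection of the Most Probable Best". arXiv:2207.07533.

Li, Z. and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Peng, Y., C.-H. Chen, M. C. Fu, and J.-Q. Hu. 2015. "Non-Monotonicity of Probability of Correct Selection". In *2015 Winter Simulation Conference (WSC)*.

Shi, X., Y. Peng, and B. Tuffin. 2024. "Series Expansion of Probability of Correct Selection for Improved Finite Budget Allocation in Ranking and Selection". arXiv:2411.10695.

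Tong, Y. L. and D. E. Wetzell. 1979. "On the Behaviour of the Probability Function for Selecting the Best Normal Population". *Biometrika* 66(1):174–176.
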